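# From Exact Tractability Back to NP-Hardness Through Local Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Further readings of a source can make a noisy parity record easy to fit exactly, and keep it easy when its coefficients are later changed within a small local budget. We determine how large that budget can be. For interaction order $k\ge3$, logarithmic mean degree $d$ and fixed bias $\mu$, the threshold is $\theta_k\mu d$ per coordinate, where $\theta_k=\frac12[1-(1-2/k)^k]$. For triples, $\theta_3=13/27$. Below it, one domain with bounded components solves every reweighted objective in linear time. Above it, these objectives are NP-hard on almost every individual record, even with the source known and unlimited preprocessing. At the same point the fraction of free signs jumps from zero to one, and the logarithm of the number of necessary answers jumps to an explicit entropy curve. When $\mu^2d$ is of order $\log d$, the three transitions can separate, and we locate each of them.

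## 1. Introduction

Soltanalian (2026) shows that returning to a source can make an NP-hard objective tractable. A record of noisy products is fitted exactly after a sublinear number of further readings. The same readings serve every later objective whose coefficients differ from the record by a total of $o(\log n)$ at each coordinate. The hardness in that result concerns a worst-case record, while the algorithm concerns a random one. Here we keep the random record and ask how far its coefficients can move before hardness returns.

The natural unit is the mean vote $\mu d$ in favor of a source sign. At fixed noise it has order $\log n$, the scale that the earlier analysis leaves out. A budget of $\mu d$ can cancel the signal. Half of it can bring an unrelated assignment level with the source, because weight moved onto a disputed product helps one side and hurts the other.

Less than half is enough. For triples, flip one third of the signs in each block. Only $13/27$ of the products change, yet nearly every coordinate can spend its whole budget on changed products. We prove that this example fixes the threshold. Up to it the earlier readings remain sufficient. Beyond it no number of readings helps, unless NP has polynomial-size circuits.

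## 2. The record and its later objectives

Fix $k\ge3$ and $c>0$. There are $k$ blocks of $n$ signs, and $T_e(z)=\prod_{v\in e}z_v$ for an address $e\in[n]^k$. The mask $H$ is a uniform set of $m=\lceil cn\log n\rceil$ addresses, and $d=m/n$. The labels are $Y_e=T_e(X)\eta_e$, where $X$ is the source and the $\eta_e$ are independent signs of mean $\mu\in(0,1)$. The bias may depend on $n$, subject to

$$\mu^2d/\log d\longrightarrow\kappa\in(0,\infty].$$

Fixed noise has $\kappa=\infty$. The allowed objectives are

$$F_\xi(z)=\sum_{e\in H}(Y_e+\xi_e)T_e(z),\qquad \max_v\sum_{e\ni v}|\xi_e|\le\Gamma=\theta\mu d,$$

for a fixed $\theta>0$. Assignments that differ by reversing an even number of blocks are *representatives* of one tensor.

A *domain* fixes some signs and leaves the others free. It is *common* if it contains an optimizer of every allowed objective. Its components are those of the free coordinates, with two coordinates adjacent when they share an observation. As in Soltanalian (2026), $d_{\rm fix}$ is the least number of free coordinates in a common domain. The quantity $N_{\rm hit}$ is the least number of tensors that include an optimizer of every allowed objective.

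**Hardness of one record.** Call a record *$N$-universal* if it has an advice string of length polynomial in $n$ with the following property. Given the advice and any $N$-vertex graph $G$ of maximum degree at most three, a fixed polynomial-time algorithm outputs an allowed rational $\xi$ and a number $C_G$ such that

$$\max_zF_\xi(z)=C_G+2\,\mathrm{maxcut}(G).$$

The advice depends on the record but not on $G$. Below, "with high probability" means with probability $1-o(1)$.

## 3. How much reweighting can the readings absorb?

**Theorem 1 (Critical budget for exact fitting).** Put

$$\theta_k=\frac{1-(1-2/k)^k}{2},\qquad \theta_{\rm fit}=\min\{\theta_k,\ 1-\sqrt{2/\kappa}\}.$$

1. If $\theta<\theta_{\rm fit}$, there is $\delta_1>0$ such that the following holds with high probability. Let $y$ be any assignment with $F_0(y)\ge(1-\delta_1)\mu m$ that no single flip improves. From $y$ one can compute, in $O(m)$ operations, a common domain whose components have $O(\mu^{-2})$ coordinates. Each allowed objective is then maximized in $m^{1+o(1)}$ operations, and in $O(m)$ at fixed noise.
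2. If $\theta>\theta_{\rm fit}$, there is $a'>0$ such that the record is $\lceil n^{a'}\rceil$-universal with high probability.

At fixed noise with known rational biases, Theorem 1 of Soltanalian (2026) supplies a suitable $y$ from $O(n/(\log n)^{1/(k-2)})$ readings. For any $\kappa$, strict coordinate ascent supplies one from an estimate whose block overlaps are close enough to one.

Part 2 excludes every acquisition scheme. Allow a procedure to know the source, take any number of readings and run for unlimited time. Suppose that, with probability bounded away from zero for all large $n$, it outputs a polynomial-size circuit maximizing every allowed objective. For each large $n$, some universal record then has such a circuit. Maximum cut is NP-hard at maximum degree three (Yannakakis, 1978), so $\mathrm{NP}\subseteq\mathrm{P/poly}$.

**Where the constant comes from.** Flipping a fraction $s/k$ of every block changes a fraction $\frac12[1-(1-2s/k)^k]$ of the products. Each changed product contains a flipped coordinate, and it also contains a coordinate of the first block. The total weight that can be moved onto changed products is therefore at most $\Gamma n\min\{s,1\}$. The ratio of the loss to this weight is smallest at $s=1$.

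Above the resulting threshold, the optimum can be moved far from the source. At the new optimum a typical coordinate has a vote small enough for its own budget to cancel. Such coordinates can carry a maximum-cut instance.

**What changes when the signal is weak?** For finite $\kappa$ and $\theta<1$, a coordinate has source vote at most $\Gamma$ with probability $d^{-(1-\theta)^2\kappa/2+o(1)}$. These coordinates percolate when the probability passes $1/d$. They can then carry a hard instance although every optimum stays near the source. This gives the second term of $\theta_{\rm fit}$.

Coja-Oghlan (2006) finds an exact minimum bisection of a planted graph when the signal-to-noise ratio exceeds a large multiple of $\log d$. Coja-Oghlan et al. (2017) study that regime through a frozen core with small remaining components. Both concern one unperturbed objective. Bilu and Linial (2012) require the optimizer to survive the perturbation, whereas here it may change.

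Feige and Kilian (2001) obtain a boundary between tractability and NP-hardness for semirandom independent sets, with an adversary who may add edges. Hardness despite preprocessing is known for constructed codes (Bruck and Naor, 1990). Chandrasekaran et al. (2008) use graph minors and advice to prove hardness of inference on a fixed graph with unrestricted potentials. We borrow that strategy. The additional difficulty is that the random coefficients cannot be erased: the allowed total change at a coordinate is less than half of its mean vote at the threshold.

## 4. Which decisions become free?

For bounded positive budgets in the regime where the source is suboptimal, Soltanalian (2026) finds that $d_{\rm fix}$ and $\log_2N_{\rm hit}$ agree to leading order. At proportional budgets they obey different laws. Write $\mathsf H$ for binary entropy.

**Theorem 2 (Free signs and necessary answers).** Put $\theta_{\rm dim}=\min\{\theta_k,\ 1-\sqrt{1/\kappa}\}$. In probability,

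$$\frac{d_{\rm fix}}{kn}\to\begin{cases}0,&\theta<\theta_{\rm dim},\\1,&\theta>\theta_{\rm dim},\end{cases}
\qquad
\frac{\log_2N_{\rm hit}}{kn}\to\begin{cases}0,&\theta<\theta_k,\\ \mathsf H\!\left(\frac{1-(1-2\theta)^{1/k}}2\right),&\theta_k<\theta\le\frac12,\\ 1,&\theta\ge\frac12.\end{cases}$$

The second limit jumps from zero to $\mathsf H(1/k)$ at $\theta_k$. The two theorems give up to four phases.

| Budget | Exact fitting | $d_{\rm fix}$ | $\log_2N_{\rm hit}$ |
|---|---|---|---|
| $\theta<\theta_{\rm fit}$ | polynomial | $o(n)$ | $o(n)$ |
| $\theta_{\rm fit}<\theta<\theta_{\rm dim}$ | NP-hard | $o(n)$ | $o(n)$ |
| $\theta_{\rm dim}<\theta<\theta_k$ | NP-hard | $(1-o(1))kn$ | $o(n)$ |
| $\theta>\theta_k$ | NP-hard | $(1-o(1))kn$ | $\Theta(n)$ |

At fixed noise the middle phases are empty. For triples with $\kappa=3$, the boundaries are approximately $.184$, $.423$ and $.481$.

**One coordinate at a time.** In the third phase every optimizer agrees with the source on almost all signs, yet almost any chosen sign can be reversed. A typical coordinate has far more than $\mu d$ neighbors with small votes. Their budgets can be used to outvote it. Hopkins and Li (2024) study a related influence of local corruptions on posterior inference in trees, where their robustness guarantee also requires a signal-to-noise ratio of at least a constant times $\log d$.

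## 5. Discussion

Readings locate the source, and the source is useful for exact fitting while the allowed objectives have small independent ambiguities around it. Theorem 1 gives the budget at which this fails. At fixed noise the failure is abrupt, and it occurs while almost every source sign still has a vote larger than twice the budget.

The hardness concerns exact maximization of a worst-case reweighting of a typical record, through a reduction with advice. It says nothing about the unweighted objective or about approximation. We do not determine the behavior exactly at the thresholds.

## AI Disclosure Statement

This paper was written by a language model. No numerical experiments were run. The claims rest on the proofs below and on the cited results.

## References

- Y. Bilu and N. Linial. Are stable instances easy? *Combin. Probab. Comput.* 21, 2012.
- J. Bruck and M. Naor. The hardness of decoding linear codes with preprocessing. *IEEE Trans. Inform. Theory* 36, 1990.
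- V. Chandrasekaran, N. Srebro and P. Harsha. Complexity of inference in graphical models. *UAI*, 2008.
- A. Coja-Oghlan. A spectral heuristic for bisecting random graphs. *Random Structures Algorithms* 29, 2006.
- A. Coja-Oghlan, O. Cooley, M. Kang and K. Skubch. The minimum bisection in the planted bisection model. *Theory of Computing* 13, 2017.
- U. Feige and J. Kilian. Heuristics for semirandom graph problems. *J. Comput. System Sci.* 63, 2001.
- S. Hopkins and A. Li. Adversarially-robust inference on trees via belief propagation. arXiv:2404.00768, 2024.
- A. Kostochka. Lower bound of the Hadwiger number of graphs by their average degree. *Combinatorica* 4, 1984.
- M. Soltanalian. From NP-hardness to exact tractability through sample abundance. arXiv:2611.34734, 2026.
- A. Thomason. An extremal function for contractions of graphs. *Math. Proc. Cambridge Philos. Soc.* 95, 1984.
- M. Yannakakis. Node- and edge-deletion NP-complete problems. *STOC*, 1978.

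## Guide to the proofs

Appendix A proves the law for $N_{\rm hit}$ and the dimension bound above $\theta_k$. Appendix B proves Theorem 1(1) and the dimension bound below $\theta_{\rm dim}$. Appendix C gives two tools for the remaining lower bounds. Appendix D proves Theorem 1(2), and Appendix E completes Theorem 2.

**Notation.** Multiply every sign by its source sign. The source is then $\mathbf1$, and $Y_e=\eta_e$. Write $\mathbf1^S$ for the source with the set $S$ flipped. The field at $v$ is $h_v(z)=\sum_{e\ni v}\eta_eT_e(z)$, and $D_v=h_v(\mathbf1)$. Let $\deg_A(v)$ count the observations at $v$ that meet $A\setminus\{v\}$.

Let $\bar z_i$ be the mean of $z$ on block $i$, and put $p(z)=\frac12(1-\prod_i\bar z_i)$. Let $s(z)n$ be the least number of minus signs in a representative of $z$. Constants may depend on all fixed parameters. Since $\mu^2d\to\infty$, we have $\sqrt d=o(\mu d)$.

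**Poisson records.** We work with independent uniform addresses whose number is Poisson, and reuse $m$ and $d$ for the means. To transfer the results, draw one infinite sequence of observations. With high probability its first $m$ addresses are distinct and form $H$. Poisson prefixes of means $m\mp n^{2/3}$ give $H^-\subseteq H\subseteq H^+$ with high probability, and no coordinate meets more than three observations of $H^+\setminus H^-$.

An objective of budget $\Gamma-3$ on $H^-$ is then allowed on $H$. An allowed objective on $H$ has budget $\Gamma+3$ on $H^+$. Universality and the limits in Theorem 2 therefore transfer. The algorithm of Appendix B uses only (1), (4) and the absence of certain cheap sets. These properties pass from $H^+$ to $H$ after an arbitrarily small change of the parameter $\theta'$ used there.

**A uniform estimate.** With high probability the maximum degree is $O(d)$. Moreover, simultaneously for all subsets $A_i$ of the blocks, the box $B=A_1\times\dots\times A_k$ satisfies

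$$\sum_{e\in H\cap B}1=\frac{m|B|}{n^k}+O(n\sqrt d),\qquad \sum_{e\in H\cap B}\eta_e=\frac{\mu m|B|}{n^k}+O(n\sqrt d).\tag{1}$$

This follows from Bernstein's inequality and a union bound over the $2^{kn}$ boxes. The error is $o(\mu m)$. We assume these events throughout.

## A. Competitors far from the source

**Lemma 3.** Every $z$ satisfies $p(z)\ge\theta_k\min\{1,s(z)\}$. For every allowed $\xi$,

$$F_\xi(\mathbf1)-F_\xi(z)\ge2\mu m\big[p(z)-\theta\min\{1,s(z)\}\big]-O(n\sqrt d).\tag{2}$$

*Proof.* If $\prod_i\bar z_i\le0$, then $p(z)\ge\frac12>\theta_k$. Otherwise choose the representative with all $\bar z_i>0$, for which $s=\sum_i(1-\bar z_i)/2$. The arithmetic–geometric mean inequality gives $p(z)\ge\frac12[1-(1-2s/k)^k]$. This function is increasing and concave on $[0,k/2]$. It vanishes at zero and equals $\theta_k$ at one, which proves the first claim.

By (1), $F_0(\mathbf1)-F_0(z)=2\mu mp(z)+O(n\sqrt d)$. Each observation with $T_e(z)=-1$ meets the minus signs of any representative, and it also meets the first block. The total of $|\xi_e|$ on these observations is thus at most $\Gamma n\min\{1,s(z)\}$. ∎

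The covering bound is the fractional matching bound that Soltanalian (2026) uses for finite certificates. The next proposition attains it.

**Proposition 4.** Fix $\gamma\in[1/k,1/2)$, put $r=1-2\gamma$, and suppose $\theta>(1-r^k)/2$. For every set $S$ with $\lfloor\gamma n\rfloor$ coordinates in each block, there is an allowed $\xi^S$ with entries $O(\mu)$ and the following property. Every assignment scoring within $o(\mu m)$ of $\max F_{\xi^S}$ has a representative within distance $o(n)$ of $\mathbf1^S$. The estimate is uniform in $S$.

*Proof.* Choose $\theta'$ with $(1-r^k)/2<\theta'<\theta$, and put $t=r/(1-2/k)\in(0,1]$. Define a law $\nu$ on odd subsets $I\subseteq[k]$. With probability $t$ take a uniform singleton, and otherwise take a uniform odd subset. Each index belongs to $I$ with probability $t/k+(1-t)/2=\gamma$.

For an observation $e$, let $I(e)$ be the set of blocks in which it meets $S$. Set

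$$\xi_e=-\theta'\mu\,\frac{\nu(I(e))}{\gamma^{|I(e)|}(1-\gamma)^{k-|I(e)|}}.$$

Call $\sum_{e\ni v}|\xi_e|$ the load at $v$. By (1) and the marginals of $\nu$, the total load on any subset $A$ of a block is $\theta'\mu d|A|+O(\mu n\sqrt d)$. Apply this to the coordinates with load above $\theta\mu d$. There are $O(n/\sqrt d)$ of them, and their total load is $O(\mu n\sqrt d)$. Setting $\xi_e=0$ on their observations gives an allowed $\xi^S$.

Let $a_i$ and $b_i$ be the means of $z$ inside and outside $S$ in block $i$. By (1), $F_{\xi^S}(z)=\mu m(f(a,b)+o(1))$ uniformly, where

$$f(a,b)=\prod_i\big(\gamma a_i+(1-\gamma)b_i\big)-\theta'\,\mathbb E_\nu\prod_{i\in I}a_i\prod_{i\notin I}b_i.$$

Consider a vertex of $[-1,1]^{2k}$ at which $a_i=-b_i$ for exactly $j$ indices. There $f$ equals $\prod_ib_i$ times

$$1-\theta'\quad(j=0),\qquad g(j)=r^j-\theta't(1-2j/k)\quad(0<j<k),\qquad r^k+\theta'\quad(j=k).$$

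Put $M=r^k+\theta'$. The choice of $\theta'$ gives $|1-\theta'|<M$. The function $g$ is convex, with $g(1)=r(1-\theta')<M$ and $g(k)\le M$. Hence $g(j)<M$ for $0<j<k$. Also $-g(j)<\theta'<M$. The maximizing vertices are therefore exactly the representatives of $\mathbf1^S$.

Since $f$ is multilinear, $f(a,b)$ is its expectation under independent rounding of the $2k$ coordinates to signs. If $f(a,b)\ge M-o(1)$, the rounded vertex is maximizing with probability $1-o(1)$. No two maximizing vertices are adjacent, so each coordinate must be within $o(1)$ of a sign. The resulting vertex is maximizing. ∎

**The number of answers.** By (2), every optimizer satisfies $p(z)\le\theta\min\{1,s(z)\}+o(1)$. If $\theta<\theta_k$, Lemma 3 gives $s(z)=o(1)$, so there are only $2^{o(n)}$ possible optimizers.

For $\theta<\frac12$, every optimizer has $\prod_i\bar z_i\ge1-2\theta-o(1)$. The function

$$u\mapsto\mathsf H\Big(\frac{1-e^u}{2}\Big)=1-\frac1{\log2}\sum_{j\ge1}\frac{e^{2ju}}{2j(2j-1)}$$

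is concave and decreasing on $u\le0$. Count assignments by their block means and apply Jensen's inequality to $u_i=\log|\bar z_i|$. This gives the upper bound in Theorem 2. For $\theta\ge\frac12$ the upper bound is trivial.

For $\theta>\theta_k$, Proposition 4 shows that one tensor optimizes $F_{\xi^S}$ for at most $2^{o(n)}$ sets $S$. Thus $\log_2N_{\rm hit}\ge kn(\mathsf H(\gamma)-o(1))$. Let $r$ decrease to $(\max\{1-2\theta,0\})^{1/k}$ to obtain the matching lower bound.

**Dimension above $\theta_k$.** Suppose a domain fixes at least $\epsilon n$ signs of one block, where $\epsilon<1/k$. Take $\gamma=1/k$. Choose $S$ so that $\mathbf1^S$ agrees with half of $\lfloor\epsilon n\rfloor$ fixed signs and disagrees with the other half. Every representative of $\mathbf1^S$ is then at distance $\Omega(n)$ from the domain. By Proposition 4 the domain is not common. Hence $d_{\rm fix}=(1-o(1))kn$.

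## B. Localization and the observable domain

The exponential tilt and the tree count in the next lemma follow Soltanalian (2026), with the budget retained in the exponent.

**Lemma 5.** Fix $\theta'\in(0,1)$, $\beta<(1-\theta')^2\kappa/2$, and a function $\varphi:\{0,\dots,k\}\to[-k,k]$ with $\varphi(0)=0$ and $\varphi(1)=1$. Call a set $A$ *cheap* if $1\le|A|\le\delta n$ and

$$\sum_e\varphi(|e\cap A|)\eta_e\le\theta'\mu d|A|.$$

There are $\delta,c_0>0$ such that the following hold for large $n$, with $R=\max\{\beta\log d,\ c_0\mu^2d\}$.

- (a) A given set of size $t$ is cheap with probability at most $e^{-Rt}$.
- (b) A given coordinate lies in a connected cheap set of size $t$ with probability at most $(Cde^{-R})^t$.

The lemma also holds when $\mu=1$.

*Proof.* Let $|A|=t\le\delta n$. The expected number of observations meeting $A$ once lies between $(1-\delta)dt$ and $dt$. The expected number meeting it more often is at most $\delta dt$. For $0<\lambda\le\mu$,

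$$\mathbb Ee^{-\lambda\eta}-1\le-\lambda\mu+\tfrac12\lambda^2(1+\lambda^2),\qquad |\mathbb Ee^{-\lambda\varphi(j)\eta}-1|\le C\lambda\mu.$$

The Poisson exponential formula and Markov's inequality bound the probability that $A$ is cheap by

$$\exp\Big\{-td\lambda\big[(1-\theta')\mu-\tfrac12\lambda(1+\lambda^2)-C\delta\mu\big]\Big\}.\tag{3}$$

Taking $\lambda=(1-\theta')\mu/2$ and $\delta$ small gives the exponent $c_0\mu^2d$. If $\kappa=\infty$, this exceeds $\beta\log d$. If $\kappa<\infty$, then $\mu\to0$, and $\lambda=(1-\theta')\mu$ gives the exponent $\beta\log d$ for small $\delta$. This proves (a).

A connected set of size $t$ is spanned by a rooted incidence tree with $l\le t-1$ observations. There are at most $C^t$ shapes and block assignments, and $n^{t-1}$ labelings with the given root. An observation with a specified parent and $i$ specified children has intensity $d/n^i$. The product of these intensities is $d^l/n^{t-1}$. By the Mecke formula, requiring the $l$ observations amounts to adding them to an independent Poisson record. This multiplies the exponential moment behind (3) by at most $e^{kl}$. Summing proves (b). ∎

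Assume for the rest of this appendix that $\theta<\theta_k$ and $(1-\theta)^2\kappa>1$. Choose $\theta'\in(\theta,1)$, $\epsilon>0$ and $\beta$ with

$$\tfrac12+2\epsilon<\beta<(1-\theta')^2\kappa/2.$$

Take $\beta>1$ when $(1-\theta)^2\kappa>2$. Put $n_1=\lceil nd^{-1/2-\epsilon}\rceil$. We use Lemma 5 with $\varphi(j)=j$ and with $\varphi(j)=-j(-1)^j$.

**Cheap sets are small.** By (a), the expected number of cheap sets of size at least $n_1$ is at most $\sum_{t\ge n_1}(ekd^{1/2+\epsilon-\beta})^t=o(1)$. If $\beta>1$, then $R-\log(Cd)=\Omega(\mu^2d)$. By (b) and a union bound over the root, every connected cheap set then has size $O(\log n/(\mu^2d))=O(\mu^{-2})$ with high probability.

**Small sets are sparse.** With high probability,

$$\sum_{v\in A}\deg_A(v)\le\sqrt d\,|A|\qquad\text{whenever }|A|\le n_1.\tag{4}$$

Indeed, a violation at size $t$ requires $\sqrt d\,t/k$ observations meeting $A$ at least twice. Their number is Poisson with mean at most $dt^2/n$. Put $u=ek\sqrt d\,t/n=O(d^{-\epsilon})$. The union bound at size $t$ is at most $(C\sqrt d\,u^{\sqrt d/k-1})^t$, and these terms sum to $o(1)$.

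**An intrinsic set.** Start from the empty set and repeatedly add to the current set $A$ any coordinate satisfying

$$D_v\le\Gamma+2\sqrt d+4\deg_A(v).$$

Let $W^+$ be the final set. While $|A|\le n_1$, (4) gives

$$\sum_{v\in A}D_v\le(\Gamma+6\sqrt d)|A|\le\theta'\mu d|A|.$$

The same holds for each component of $A$. These sets are cheap for $\varphi(j)=j$. Hence $|W^+|<n_1$. If $\beta>1$, the components of $W^+$ have size $O(\mu^{-2})$.

Call $z$ *stable* if $s(z)\le\delta$ and $h_v(z)\ge-\Gamma$ for all $v$. Use its representative with the fewest minus signs. Every optimizer of every allowed objective is stable, by Lemma 3 and comparison with single flips. If $z=\mathbf1^S$ is stable, then

$$\sum_{v\in S}h_v(z)=\sum_e|e\cap S|(-1)^{|e\cap S|}\eta_e\ge-\Gamma|S|.$$

So $S$ is empty or cheap, and $|S|<n_1$.

Suppose a stable $z$ differs from an assignment $y$ on the set $B$. For $v\in B$, every observation at $v$ that avoids $B\setminus\{v\}$ has opposite products under $y$ and $z$. Therefore

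$$h_v(y)\le\Gamma+2\deg_B(v).\tag{5}$$

Apply this with $y=\mathbf1$ and $B=S$. If $S\setminus W^+$ were nonempty, (4) would give a member $v$ with $\deg_{S\setminus W^+}(v)\le\sqrt d$. By (5), this coordinate would have been added to $W^+$. Thus $S\subseteq W^+$. Fixing the source outside $W^+$ gives a common domain, so $d_{\rm fix}=o(n)$ for $\theta<\theta_{\rm dim}$.

**Proof of Theorem 1(1).** For small $\delta_1$, the given $y$ is stable by (1) and Lemma 3. Starting from the empty set, repeatedly add to $A$ any coordinate satisfying

$$h_v(y)\le\Gamma+2\sqrt d+2\deg_A(v).$$

Call the result $W$. It does not depend on the representative of $y$, and a queue computes it in $O(m)$ operations.

The minus signs of $y$ lie in $W^+$. For $v\notin W^+$ it follows that

$$h_v(y)\ge D_v-2\deg_{W^+}(v)>\Gamma+2\sqrt d+2\deg_{W^+}(v).$$

By induction, $W\subseteq W^+$. Its components therefore have size $O(\mu^{-2})$.

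An optimizer $z$ differs from $y$ on a set $B\subseteq W^+$. If $B\setminus W$ were nonempty, (4) and (5) would give a member that should have been added to $W$. So the domain fixing $y$ outside $W$ is common. An observation meets at most one of its components. Enumerating each component takes $2^{O(\mu^{-2})}m$ operations in total, and $\mu^{-2}=O(\log n/\log\log n)$. ∎

## C. Pinning and small fields

The first lemma lets us program a small set $U$ without moving the optimum around it. It needs no description of that optimum.

**Lemma 6 (Pinning).** There is $a\in(0,1/10]$ with the following property. Let $\widehat H$ be a Poisson record, and let $U$ be an independent set of at most $n^{3a}$ coordinates. Let $H_0$ consist of the observations of $\widehat H$ that avoid $U$.

Let $H_1$ consist of at most $n^{3a}$ further observations, each meeting $U$. Given $\widehat H$, $U$ and their endpoints in $U$, assume their other endpoints are independent, each uniform on a set of $\Omega(n)$ coordinates. Let $P$ be the set of these other endpoints.

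For fixed $\epsilon>0$, with high probability these endpoints are distinct and the following holds. Take any coefficients on $H_0$, any maximizer $x$ of their objective, and any coefficients in $[-4,4]$ on $H_1$. Add $\epsilon\mu T_e(x)$ to each coefficient on $H_0$. Then every maximizer of the combined objective has a representative such that:

- it equals $x$ on $P$;
- it differs from $x$ at no more than $\epsilon n$ coordinates outside $U$;
- its signs on $U$ maximize the $H_1$ part with $P$ fixed to $x$.

The maximum equals this last maximum plus the modified $H_0$ part at $x$. The added load is $O(\epsilon\mu d)$ at each coordinate.

*Proof.* Let $\mathrm{odd}(A)$ count the observations of $\widehat H$ meeting $A$ an odd number of times. Apply Lemma 5(b) with all labels equal to one, $\theta'=\frac12$ and $\varphi(j)=\mathbf 1\{j\text{ odd}\}$. For some $c_1>0$, a given coordinate is *firm* with probability at least $1-n^{-c_1}$. Firm means that every connected set $A$ containing it, with $|A|\le\delta n$, has $\mathrm{odd}(A)\ge d|A|/2$.

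Take $a=\min\{c_1,1\}/10$. Union bounds show that, with high probability, the endpoints in $P$ are distinct and firm. They also show that no coordinate outside $U$ lies in two observations of $\widehat H\setminus H_0$.

Given $z$, choose the representative with the fewest disagreements with $x$ outside $U$. Let $S$ be this disagreement set, and reset $S$ to $x$. The original $H_0$ part cannot decrease. The added coefficients gain $2\epsilon\mu\,\mathrm{odd}_0(S)$, where $\mathrm{odd}_0$ counts only $H_0$. The $H_1$ part loses at most $8|S\cap P|$.

If $|S|\ge\min\{\epsilon,\delta\}n$, then Lemma 3 and (1) give $\mathrm{odd}_0(S)=\Omega(m)$. The reset is then a strict improvement. Otherwise, sum over the components of $S$ in $\widehat H$ that meet $P$. Firmness gives $\mathrm{odd}_0(S)\ge(d/2-1)|S\cap P|$. Since $\mu d\to\infty$, the reset is again a strict improvement if $S$ meets $P$.

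This proves the first two assertions. Once $P$ is fixed, the two parts share no free coordinate, and $x$ maximizes the modified $H_0$ part. The remaining assertions follow. ∎

**Lemma 7 (Small fields).** Let $\kappa<\infty$ and $\theta'\in(0,1)$. Let $\Sigma$ be a sum of a Poisson number of independent signs. Suppose that the number has mean at most $d$, and that the signs have a common mean in $[-\mu,\mu]$. Uniformly over these choices,

$$\Pr\{|\Sigma|\le\theta'\mu d\}\ge d^{-(1-\theta')^2\kappa/2-o(1)}.$$

*Proof.* Fix $\theta''\in(0,\theta')$. Move the mean of the signs to the nearest point of $[-\theta''\mu,\theta''\mu]$. Under the new law the event has probability $1-o(1)$, by Chebyshev's inequality. Since $\mu\to0$, the relative entropy of the new law with respect to the old is at most $(1+o(1))(1-\theta'')^2\mu^2d/2$.

For any event $E$, we have $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(E)\log(1/\mathbb P(E))-\log2$. Apply this inequality and let $\theta''$ increase to $\theta'$. ∎

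## D. A maximum-cut instance inside the record

We prove Theorem 1(2). There are two cases.

- **Case A:** $\theta>\theta_k$. Choose $\theta_1\in(\theta_k,\theta)$ and put $\sigma=\frac12$.
- **Case B:** $\theta\le\theta_k$ and $(1-\theta)^2\kappa<2$. Choose $\theta'\in(0,\theta)$ with $(1-\theta')^2\kappa<2$. Choose $\sigma>0$ so that $\theta_1=\theta'+2\sigma<\theta$.

**The template.** Let $N$ be a power of two in $[n^a/2,n^a]$, with $a$ from Lemma 6. Take $N$ complete binary trees, each with leaves numbered $1,\dots,N$. For each pair $i\ne j$, join leaf $j$ of tree $i$ to leaf $i$ of tree $j$ by a path with $\ell$ interior vertices. Here $\ell$ is the least odd integer above $\log n$.

The resulting graph $\mathcal T$ is bipartite and has maximum degree three. It has $|\mathcal T|=O(n^{2a}\log n)$ vertices. Deleting one edge from each joining path leaves a forest. Hence a connected subgraph with $v$ vertices has at most $v-1+v/\ell$ edges.

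**Planting the template is undetectable.** Fix a set $K$ with $\lfloor\sigma n\rfloor$ coordinates in each of the first two blocks. An observation meeting $K$ once is a *spoke*, and one meeting it twice is a *link*. The number $L_{uv}$ of links on a pair $u,v$ from the two sides of $K$ is Poisson with mean $\omega=d/n$.

For $u\in K$, let $E_u$ be the sure event in Case A. In Case B, let it be the event that the labels of the spokes at $u$ have a sum of absolute value at most $\theta'\mu d$. These events are independent of each other and of the links. Their common probability $\pi$ satisfies $\pi d\to\infty$, by Lemma 7 in Case B.

Define a planted law as follows. Choose a uniform injection $\psi$ of the vertices of $\mathcal T$ into $K$ that respects the two sides, and let $U$ be its image. Condition on $E_u$ for each $u\in U$. For each template edge, add one link with uniform remaining endpoints and an ordinary label. The likelihood ratio with respect to the Poisson record is

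$$\Lambda=\mathbb E_\psi\prod_{u\in U}\frac{\mathbf 1_{E_u}}{\pi}\prod_{uv\in\psi(\mathcal T)}\frac{L_{uv}}{\omega}.$$

In $\mathbb E\Lambda^2$, two independent injections $\psi,\psi'$ contribute a factor $1/\pi$ for each common vertex and $1+1/\omega$ for each common edge. Expanding the edge factors gives

$$\mathbb E\Lambda^2\le\sum_{J\subseteq\mathcal T}\Pr\{\psi(J)\subseteq\psi'(\mathcal T)\}\,\pi^{-v(J)}\omega^{-e(J)}.$$

The sum runs over all subgraphs, including the empty one, and $v(J),e(J)$ count vertices and edges.

The displayed probability is at most $(2/\sigma n)^{v(J)}$ times the number of embeddings of $J$ in $\mathcal T$. A component with $v$ vertices has at most $|\mathcal T|3^v$ embeddings. There are at most $|\mathcal T|C^v$ connected subgraphs with $v$ vertices. For each of them, $\omega^{-e(J)}\le(n/d)^{v-1}n^{v/\ell}$, and $n^{1/\ell}\le e$. Factoring over components gives

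$$\log\mathbb E\Lambda^2\le\frac{|\mathcal T|^2d}{n}\sum_{v\ge1}\Big(\frac{C}{\sigma\pi d}\Big)^v=o(1).$$

The two laws are therefore $o(1)$ apart in total variation. Universality is a property of the record, so it suffices to prove it under the planted law.

**Most template fields can be cancelled.** Condition on $\psi$. Let $H_0$ be the observations avoiding $U$, and let $H_1$ be the others. Complete $H_0$ to a Poisson record $\widehat H$ by adding fresh observations meeting $U$. With high probability $|H_1|\le n^{3a}$, and only template links have two endpoints in $U$. Lemma 6 then applies.

In Case A, apply Proposition 4 to $\widehat H$ with $\gamma=1/k$, budget $\theta_1\mu d$ and any fixed $S$. Let $\xi^0$ be the resulting reweighting restricted to $H_0$, rounded toward zero to multiples of $1/n$. In Case B put $\xi^0=0$. Let $x$ maximize the objective with coefficients $\eta_e+\xi^0_e$ on $H_0$. It is independent of $H_1$.

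For $u\in U$, consider the non-template observations that meet $U$ only at $u$. Let $N_u$ be their number, and put

$$g_u=\sum_e\eta_e\prod_{v\in e\setminus\{u\}}x_v,$$

where the sum runs over these observations. Call $u$ *good* if $|g_u|\le\theta_1\mu d$. Given $\widehat H$, these events are independent. We claim that each has probability $1-o(1)$, uniformly in $u$.

In Case A, the restriction and rounding change the objective by $o(\mu m)$. Proposition 4 shows that each block mean of $x$ has absolute value $1-2/k+o(1)$. The mean of $g_u$ therefore has absolute value $((1-2/k)^{k-1}+o(1))\mu d$, and its variance is at most $d$. Since

$$(1-2/k)^{k-1}\le e^{-4/3}<\tfrac12(1-e^{-2})<\theta_1,$$

Chebyshev's inequality proves the claim.

In Case B, there are at most $2d$ spokes at $u$, except with conditional probability $e^{-\Omega(d)}/\pi=o(1)$. Given their labels, their other endpoints are independent and identically distributed. Their contribution thus has mean of absolute value at most $\theta'\mu d$ and variance at most $2d$. The ordinary links contribute a mean of absolute value at most $\sigma\mu d$ and variance at most $d$. Chebyshev's inequality again proves the claim.

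**A clique minor survives.** The route from root $i$ to root $j$ through their joining path has $O(\log n)$ vertices. All of them are good with probability $n^{-o(1)}$. Routes for disjoint pairs of indices are independent. The number of entirely good routes therefore has mean $N^2n^{-o(1)}$ and variance $O(N^3)$. It is at least half its mean with high probability.

Contract the good component of each good root within its tree, and shorten each good joining path to an edge. This gives a minor of average degree $Nn^{-o(1)}$. Every graph of average degree at least $Ct\sqrt{\log t}$ has a $K_t$ minor, for an absolute constant $C$ (Kostochka, 1984; Thomason, 1984). The good part of $\mathcal T$ consequently has a $K_t$ minor with $t=\lceil n^{a/2}\rceil$.

**The reduction.** The advice consists of the record, the source, $\psi$, $\xi^0$, $x$, this minor, and a rational pinning weight $\epsilon\mu$.

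Given a $t$-vertex graph $G$ of maximum degree at most three, find a subdivision of $G$ in the minor. To do so, join the at most three attachment points in each branch set by a minimal tree, and use its median as the branch vertex. This takes polynomial time.

Choose the coefficients on $H_1$ as follows.

1. At each vertex $u$ of the subdivision, subtract $(g_u/N_u)\prod_{v\in e\setminus\{u\}}x_v$ from each of its $N_u$ non-template coefficients. Each change has absolute value at most one. With $P$ fixed to $x$, the field at $u$ becomes zero.
2. Give each unused template link coefficient zero.
3. Give each used template link a coefficient $\pm1$. Choose the signs so that, with $P$ fixed to $x$, each subdivided edge is a path with one coupling $-1$ and all other couplings $+1$.

On $H_0$ use $\xi^0$ together with the pinning weights of Lemma 6. The load is at most $\theta_1\mu d+6$ on $U$. Elsewhere it is at most $\theta_1\mu d+O(\epsilon\mu d)+2$. For a small fixed $\epsilon$, the reweighting is allowed.

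By Lemma 6, the maximum is a known number plus the maximum over the signs on $U$. An unused vertex contributes $|g_u|$. A path of length $l$ contributes $l$ if its ends have different signs, and $l-2$ otherwise. The maximum is therefore $C_G+2\,\mathrm{maxcut}(G)$, with $C_G$ computable from the advice and $G$. This proves Theorem 1(2) with $a'=a/2$. ∎

## E. Reversing a typical coordinate

It remains to prove $d_{\rm fix}=(1-o(1))kn$ when $\theta\le\theta_k$ and $(1-\theta)^2\kappa<1$. Choose $\theta'\in(0,\theta)$ and $\zeta>0$ with $(1-\theta')^2\kappa/2<\frac12-3\zeta$.

Fix a coordinate $u$ and one other block. Reveal the observations at $u$. With high probability there are between $d/2$ and $2d$ of them, and their other endpoints are distinct. Let $U$ consist of $u$ and their endpoints in the chosen block.

Define $H_0$, $H_1$ and $\widehat H$ as in Appendix D. Lemma 6 applies. Let $x$ maximize the unweighted objective on $H_0$.

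For $w\in U\setminus\{u\}$, the observations at $w$ that avoid $u$ meet $U$ only at $w$. With high probability every such $w$ has at least one of them. Let $g_w$ be their field with the other signs fixed to $x$. Given $x$, the $g_w$ are independent sums of the form in Lemma 7. Call $w$ *soft* if $|g_w|\le\theta'\mu d$. With high probability at least $d^{1/2+2\zeta}$ of these coordinates are soft.

For each soft $w$ we can replace $g_w$ by either $2$ or $-2$, spreading the change equally over its observations. This uses load at most $\theta'\mu d+2$ and changes each coefficient by at most three. Write $g'_w$ for the resulting fields, with $g'_w=g_w$ when $w$ is not soft. With $P$ fixed to $x$, the $H_1$ objective is

$$\sum_wz_w(g'_w+J_wz_u),$$

where $J_w=\pm1$ comes from the observation joining $w$ to $u$. Since $|g'_w|\ge2$, its maximum over the $z_w$ is

$$\sum_w|g'_w|+z_u\sum_wJ_w\operatorname{sgn}g'_w.$$

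The labels at $u$ are independent of $x$ and of all the $g_w$. The coordinates that are not soft thus contribute a mean of absolute value at most $2\mu d$ to the last sum, with variance at most $2d$. As $\mu d=O(\sqrt{d\log d})$, their contribution has absolute value at most $d^{1/2+\zeta}$ with high probability. We can make all soft terms equal to $+1$, or all equal to $-1$. Either sign of $z_u$ can therefore be forced.

Add the pinning weights for a small fixed $\epsilon$. We obtain two allowed objectives. Their optimizers have representatives within $\epsilon n+o(n)$ of $x$, with $z_u=+1$ for the first objective and $z_u=-1$ for the second. Call $u$ *reversible* when such an assignment and two such objectives exist. Each coordinate is reversible with probability $1-o(1)$. By Markov's inequality, all but $o(n)$ coordinates are reversible with high probability.

Consider a common domain and one block. If the domain fixes no reversible coordinate of that block, it leaves $n-o(n)$ signs free there. Suppose instead that it fixes a reversible $u$. It contains optimizers of both objectives for $u$, and they agree at $u$. Relative to the representatives above, exactly one of them has this block reversed. They then differ in at least $(1-2\epsilon-o(1))n$ coordinates of the block, and all of those coordinates are free.

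Letting $\epsilon$ decrease to zero completes the proof of Theorem 2. ∎
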